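\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}

\title{Short Proofs for Learning and Recovery in the ReLU Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

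\begin{document}
\maketitle

\begin{abstract}
Mazumdar and Rawat (2018) gave two main guarantees for data generated by one layer of rectified linear units. We give short proofs of both, under hypotheses that the original proofs already use. The first guarantee bounds the error of a maximum likelihood estimate of a matrix $M$ from $\relu(M+\bv\one^T)$. Its proof assumes that the entries in each row of $M$ are separated, and we show that the statement is false without this assumption. With it, the bound follows from counting and the mean value theorem, and it holds for every feasible matrix.

The second guarantee concerns the recovery of $\cv\in\R^k$ and an $s$-sparse vector $\ev\in\R^d$ from $\relu(A\cv+\bv)+\ev+\wv$ by a generalized LASSO. We derive it from the triangle inequality and one union bound over a net of the sphere in $\R^k$. The resulting error is $O(\sqrt{(k+s\log d)/d})$, which saves a factor $\log k$ in the first term, and the outliers may be adversarial.
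\end{abstract}

\section{Introduction}

The function $\relu(x)=\max(x,0)$, applied coordinatewise, turns a weight matrix $A\in\R^{d\times k}$ and a bias $\bv\in\R^d$ into a generative model: a latent vector $\cv\in\R^k$ produces the signal $\relu(A\cv+\bv)$. Mazumdar and Rawat \cite{MR18} ask two questions about this model and devote a main theorem to each.
\begin{enumerate}
\item \textbf{Learning:} From $n$ signals that share one random bias, how well can we estimate the matrix $M=[A\cv^1\ \cdots\ A\cv^n]$?
\item \textbf{Recovery:} From $A$ and one signal, corrupted by bounded noise and $s$ outliers, how well can we estimate the latent vector and the outliers?
\end{enumerate}
The purpose of this paper is to simplify the proofs of these two theorems.

For learning, \cite{MR18} adapt the analysis of $1$-bit matrix completion in \cite{DPBW14}. They bound the expected likelihood gap through a Hellinger-type distance and control its fluctuations by symmetrization and contraction. For recovery, they treat the nonlinearity as noise, following Plan and Vershynin \cite{PV16}; this idea goes back to Brillinger \cite{Bri82}, and we use it too. The main work is then a restricted eigenvalue bound for the matrix $[A\ \ I]$. They prove it as in Nguyen and Tran \cite{NT13}, by sorting the error vector into blocks and bounding the norms of all row submatrices of $A$ of a given size.

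Later papers treat closely related recovery problems. Sun, Cui and Liu \cite{SCL19} analyze a constrained LASSO with corrupted nonlinear observations, using the extended matrix deviation inequality of \cite{CL17} and the majorizing measure theorem. For linear observations with adversarial outliers, Dalalyan and Thompson \cite{DT19} use the inequalities of Gordon and Chevet together with peeling. Both papers allow structured latent vectors, and the second obtains a sharper rate for $\cv$ alone; we do not pursue these extensions. For linear observations with oblivious outliers, d'Orsi, Novikov and Steurer \cite{dONS21} prove local strong convexity of the Huber loss when the column space of $A$ is well spread. Karmalkar and Price \cite{KP19} analyze $\ell_1$ regression through $\ell_1$ estimates on a net. Their error bound is proportional to the average size of the dense noise, which does not tend to zero in the present problem.

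Our recovery proof rests on the classical fact that the $\ell_1$ and $\ell_2$ norms are comparable on a random subspace \cite{Kas77,FLM77}. Its role in compressed sensing is explained by Kashin and Temlyakov \cite{KT07}. The closest earlier argument is that of de Castro \cite{dC13}, who derives LASSO oracle inequalities from such a comparison on the kernel of the design and the triangle inequality. We apply this idea to the column space of $A$, and we include the standard net proof of the comparison.

\medskip
\noindent\textbf{Main result for learning.} We prove the bound of \cite[Theorem 3]{MR18} with constant $4$ and with no failure probability (Theorem~\ref{thm:learn}). One qualification is necessary. The proof in \cite[Appendix B]{MR18} uses that the entries of each row of $M$ are at least $\nu$ apart, but the printed statement omits this condition and is false without it (Proposition~\ref{prop:example}). Our theorem covers every bounded $M$, with an extra factor that equals $1$ under this condition. The proof also shows that the guarantee is weak, since the zero matrix satisfies it.

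\medskip
\noindent\textbf{Main result for recovery.} We prove a slightly stronger form of \cite[Theorem 4]{MR18} (Theorem~\ref{thm:recover}). The simplification comes from using the usual optimality inequality of the LASSO twice. The first use bounds the prediction error. The second bounds the $\ell_1$ error of the outliers, which the norm comparison converts into a bound on the estimation error. This three-line step replaces the restricted eigenvalue lemma. No block decomposition, submatrix estimate, Gaussian width or chaining is needed.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:tools} collects the notation, two textbook tail bounds and the models. Sections~\ref{sec:learn} and~\ref{sec:recover} treat learning and recovery, and can be read independently. The appendices contain the counterexample and the net argument.

\section{Notation, Tools and Models}
\label{sec:tools}

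\subsection{Notation}

For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. For a vector $\xv$, $\|\xv\|_0$ is the size of its support and $\xv_\Sc$ is its restriction to an index set $\Sc$. The all-ones vector is $\one$. For a random variable $Z$ and $q\in\{1,2\}$, we use the norm
\[
\|Z\|_{\psi_q}=\inf\{r>0:\ \E\exp(|Z/r|^q)\le 2\}.
\]
We have $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$ \cite[Lemma 2.7.7]{Ver18}. Both a standard Gaussian variable and the constant $1$ have $\psi_2$ norm at most $2$. The symbols $C_0,C_1,C_2$ denote absolute constants.

\subsection{Two tail bounds}

The following inequalities are used only in Appendix~\ref{app:recover}, for one fixed direction in $\R^k$ at a time.

\begin{theorem}[Gaussian concentration {\cite[Theorem 5.6]{BLM13}}]
\label{thm:gauss}
If $\gv\sim N(0,I_d)$ and $\phi:\R^d\to\R$ is $\ell$-Lipschitz in the Euclidean norm, then $\pr\{\phi(\gv)-\E\phi(\gv)\ge r\}\le e^{-r^2/(2\ell^2)}$ for all $r>0$.
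\end{theorem}

\begin{theorem}[Bernstein's inequality {\cite[Theorem 2.8.1]{Ver18}}]
\label{thm:bern}
If $Z_1,\dots,Z_d$ are independent and centered, with $\|Z_i\|_{\psi_1}\le\kappa$, then $\pr\{|\sum_i Z_i|>C_0\kappa(\sqrt{dx}+x)\}\le 2e^{-x}$ for all $x>0$.
\end{theorem}

\subsection{The two models}
\label{sec:model}

In both models the coordinates of $\bv\in\R^d$ are independent copies of a random variable $B$.

\medskip
\noindent\textbf{The learning model.} We observe $Y=\relu(M+\bv\one^T)$, where $M\in\R^{d\times n}$ and $\|M\|_\infty\le\gamma$. The bias has a differentiable density $p$. As in \cite{MR18}, the following parameters are defined for $p:\R\to[0,1]$, and we take $p>0$ on $[-\gamma,\gamma]$ so that the quotients make sense:
\begin{equation}
\label{eq:params}
\beta=\inf_{|x|\le\gamma}\frac{p'(x)^2}{4p(x)},\qquad
L=\max\Big\{\sup_{|x|\le\gamma}\frac{p(x)}{\pr(B\le x)},\ \sup_{|x|\le\gamma}\frac{p'(x)}{p(x)}\Big\}.
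\end{equation}
Given a margin $0<\nu<2\gamma$, let $\omega$ be a lower bound on $\pr(B\in J)$ over all intervals $J\subseteq[-\gamma,\gamma]$ of length greater than $\nu$. We assume $\beta,\omega>0$, since otherwise the bound to be proved is infinite.

\medskip
\noindent\textbf{The recovery model.} For a fixed unit vector $\cv^*\in\R^k$, we observe $A$ and
\begin{equation}
\label{eq:obs}
\vv=\relu(A\cv^*+\bv)+\ev^*+\wv,\qquad \|\ev^*\|_0\le s,\quad \|\wv\|_\infty\le\delta .
\end{equation}
The matrix $A\in\R^{d\times k}$ has independent standard Gaussian entries. The three objects $A,\bv,\wv$ are independent, and $\wv$ may be deterministic. The vector $\ev^*$ may depend on all of them. We assume that $\relu(B)$ is sub-Gaussian and put
\[
K=4+2\delta+\|\relu(B)\|_{\psi_2},\qquad \mu=\E[g\relu(g+B)],
\]
where $g\sim N(0,1)$ is independent of $B$. Section~\ref{sec:compare} matches these hypotheses with those used in \cite{MR18}.

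\section{Representation learning by counting}
\label{sec:learn}

The estimator $\widehat M$ of \cite{MR18} is defined as follows. A matrix $X$ is feasible if $\|X\|_\infty\le\gamma$ and each nonzero row $i$ of $Y$ meets two conditions. The difference $Y_{i,j}-X_{i,j}$ has a common value $\theta_i$ at the positions where $Y_{i,j}>0$, and the entries of $X$ at these positions exceed the other entries of the row by at least $\nu$. Among feasible matrices, $\widehat M$ maximizes the likelihood
\begin{equation}
\label{eq:ml}
\prod_{i:\ \text{row $i$ of $Y$ is nonzero}}p(\theta_i)\ \cdot
\prod_{i:\ \text{row $i$ of $Y$ is zero}}\pr\big(B\le-\max_j X_{i,j}\big).
\end{equation}

Let $m$ be the largest number of entries of a single row of $M$, counted with multiplicity, that lie in an interval of the form $[x,x+\nu)$. The separation used at the end of \cite[Appendix B]{MR18}, that consecutive sorted entries of a row differ by at least $\nu$, says exactly that $m=1$.

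\begin{theorem}
\label{thm:learn}
In the learning model, every $X\in\R^{d\times n}$ with $\|X\|_\infty\le\gamma$ satisfies
\[
\|M-X\|_F^2\le 4m\,\frac{L\gamma d}{\beta\omega}.
\]
In particular, if $m=1$, then $\|M-\widehat M\|_F^2\le 4L\gamma d/(\beta\omega)$ for every realization of the bias.
\end{theorem}

\begin{proof}
The interval $[-\gamma,\gamma]$ is covered by $\lfloor 2\gamma/\nu\rfloor+1\le4\gamma/\nu$ intervals of the form $[x,x+\nu)$. Also $\omega\le\nu$, because $p\le1$. Hence $n\le4m\gamma/\omega$.

By \eqref{eq:params}, we have $|(\sqrt p)'|\ge\sqrt\beta$ and $0\le\sqrt p\le\sqrt L$ on $[-\gamma,\gamma]$. The mean value theorem gives $2\gamma\sqrt\beta\le\sqrt L$. Therefore
\[
\|M-X\|_F^2\le(2\gamma)^2\cdot n\cdot d\le\frac L\beta\cdot\frac{4m\gamma}{\omega}\cdot d.\qedhere
\]
\end{proof}

The case $m=1$ is the conclusion of \cite[Theorem 3]{MR18}, claimed there with an unspecified constant and with probability $1-1/(d+n)$. As $X=0$ is allowed above, this conclusion does not show that anything has been learned from $Y$. The next result, proved in Appendix~\ref{app:learn}, shows that the factor $m$ is needed even for $X=\widehat M$.

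\begin{proposition}
\label{prop:example}
Let $\gamma=\nu=1$ and $B\sim N(-2,1)$, and let $M$ be the $d\times n$ all-ones matrix, so that $m=n$. Then $M$ has rank one and is always feasible, but $\|M-\widehat M\|_F^2\ge2nd$ with probability at least $2/3$.
\end{proposition}

In this example $L$, $\beta$ and $\omega$ are positive numbers independent of $n$ and $d$. Taking $n$ large therefore contradicts \cite[Theorem 3]{MR18} if it is read without the separation condition.

\section{Robust recovery by comparison of norms}
\label{sec:recover}

The estimator $(\hat\cv,\hat\ev)$ of \cite{MR18} is a solution of
\begin{equation}
\label{eq:lasso}
\underset{\cv\in\R^k,\ \ev\in\R^d}{\text{minimize}}\quad\frac1{2d}\|\vv-A\cv-\ev\|_2^2+\lambda\|\ev\|_1 .
\end{equation}
Following \cite{PV16,MR18}, we write \eqref{eq:obs} as a linear model,
\[
\vv=\mu A\cv^*+\ev^*+\xiv,\qquad \xiv=\relu(A\cv^*+\bv)-\mu A\cv^*+\wv .
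\]
Since $\relu$ is $1$-Lipschitz, $|\mu|=|\E[g(\relu(g+B)-\relu(B))]|\le1$. With $g_i=(A\cv^*)_i\sim N(0,1)$, we get
\begin{equation}
\label{eq:psi}
|\xi_i|\le2|g_i|+\relu(b_i)+\delta,\qquad\text{and so}\qquad\|\xi_i\|_{\psi_2}\le K .
\end{equation}

\subsection{Recovering the latent vector and the outliers}

\begin{theorem}
\label{thm:recover}
In the recovery model, let $k,s\le d/6000$ and $0<t\le d$. With probability at least $1-2e^{-d/2000}-2e^{-t}$, the following holds for all $s$-sparse $\ev^*$ and all positive $\lambda\ge\|\xiv\|_\infty/d$. Every solution of \eqref{eq:lasso} satisfies
\begin{equation}
\label{eq:general}
\Delta:=\|\hat\cv-\mu\cv^*\|_2+\frac{\|\hat\ev-\ev^*\|_2}{\sqrt d}\le C_2\max\Big\{K\sqrt{\frac{k+t}{d}},\ \lambda\sqrt{sd}\Big\}.
\end{equation}
In particular, if $s\ge1$ and $\lambda=K\sqrt{2\log d}/d$, then with probability at least $1-2e^{-d/2000}-4/d$,
\begin{equation}
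\label{eq:rate}
\Delta\le2C_2K\sqrt{\frac{k+s\log d}{d}} .
\end{equation}
\end{theorem}

The facts that we need about $A$ are collected in the following lemma, which does not involve the outliers. It is proved in Appendix~\ref{app:recover}.

\begin{lemma}
\label{lem:net}
Let $k\le d/6000$ and $0<t\le d$. With probability at least $1-2e^{-d/2000}-2e^{-t}$,
\begin{equation}
\label{eq:event}
\|A\|\le2\sqrt d,\qquad \|A\hv\|_1\ge\frac d2\|\hv\|_2\ \ \text{for all }\hv\in\R^k,\qquad \|A^T\xiv\|_2\le C_1K\sqrt{d(k+t)} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Assume \eqref{eq:event}, and put
\[
\hv=\hat\cv-\mu\cv^*,\qquad\fv=\hat\ev-\ev^*,\qquad R=\frac{\|A\hv+\fv\|_2}{\sqrt d},\qquad
\rho=\max\Big\{\frac{\|A^T\xiv\|_2}{d},\ 2\lambda\sqrt{sd}\Big\}.
\]
If $\Sc$ is the support of $\ev^*$, then $\|\ev^*\|_1-\|\hat\ev\|_1\le2\|\fv_\Sc\|_1-\|\fv\|_1\le2\sqrt s\|\fv\|_2-\|\fv\|_1$. Comparing the objective \eqref{eq:lasso} at $(\hat\cv,\hat\ev)$ and at $(\mu\cv^*,\ev^*)$ thus gives
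\begin{equation}
\label{eq:basic}
\frac{R^2}{2}+\lambda\|\fv\|_1\le\frac1d\langle\xiv,A\hv+\fv\rangle+2\lambda\sqrt s\,\|\fv\|_2 .
\end{equation}
We estimate the inner product in two ways.

\medskip
\noindent\textbf{Upper bound on $R$.} Since $\frac1d\langle\xiv,\fv\rangle\le\lambda\|\fv\|_1$, inequality \eqref{eq:basic} yields
\begin{equation}
\label{eq:upper}
\frac{R^2}{2}\le\frac{\|A^T\xiv\|_2}{d}\|\hv\|_2+2\lambda\sqrt s\,\|\fv\|_2\le\rho\Delta .
\end{equation}

\noindent\textbf{Lower bound on $R$.} We have $\|A\hv+\fv\|_1\le dR$, and hence $\frac1d\langle\xiv,A\hv+\fv\rangle\le\lambda dR$. Substituting this in \eqref{eq:basic} and using $\sqrt{s/d}\le1/64$ gives the first line below. The other two follow from \eqref{eq:event} and the triangle inequality.
\begin{align*}
\|\fv\|_1&\le dR+2\sqrt s\,\|\fv\|_2\le d\,(R+\Delta/32),\\
\|\hv\|_2&\le\tfrac2d\|A\hv\|_1\le\tfrac2d\big(\|A\hv+\fv\|_1+\|\fv\|_1\big)\le4R+\Delta/16,\\
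\Delta&\le\|\hv\|_2+R+\|A\hv\|_2/\sqrt d\le R+3\|\hv\|_2\le13R+3\Delta/16 .
\end{align*}
Thus $\Delta\le16R$.

\medskip
\noindent\textbf{Combining the bounds.} By \eqref{eq:upper}, $\Delta^2\le256R^2\le512\rho\Delta$, so $\Delta\le512\rho$. The last inequality in \eqref{eq:event} now gives \eqref{eq:general}. By \eqref{eq:psi}, Markov's inequality and a union bound, $\|\xiv\|_\infty\le K\sqrt{2\log d}$ with probability at least $1-2/d$. Taking $t=\log d$ gives \eqref{eq:rate}.
\end{proof}

\subsection{Deriving the original statement}
\label{sec:compare}

The conclusion of \cite[Theorem 4]{MR18} is that, with high probability,
\begin{equation}
\label{eq:original}
\Delta\le\tilde C\max\Big\{\sqrt{\frac{k\log k}{d}},\ \sqrt{\frac{s\log d}{d}}\Big\}.
\end{equation}
For $s\ge1$ this follows from \eqref{eq:rate}, because $k\le k\log k+1\le k\log k+s\log d$. For $s=0$ and $k\ge2$, use \eqref{eq:general} with $t=\min\{k\log k,d\}$. In the degenerate case $s=0$, $k=1$, the right side of \eqref{eq:original} is zero, and \eqref{eq:general} must take its place.

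The statement in \cite{MR18} leaves several hypotheses to its proof. Ours correspond to them as follows.
\begin{enumerate}
\item \textbf{The penalty.} That proof takes $\lambda\ge2\|\xiv\|_\infty/d$, and its last step needs $\lambda=O(\sqrt{\log d}/d)$. Inequality \eqref{eq:general} covers every such choice.
\item \textbf{The dimensions.} The proof of \cite[Lemma 3]{MR18} needs $5(\sqrt k+\sqrt s)/\sqrt d\le1/128$. This forces $k,s\le d/640^2$, which lies within our range.
\item \textbf{The dense noise.} The final estimate of $\|A^T\wv\|_\infty$ in that proof treats $\wv$ as fixed independently of $A$.
\item \textbf{The bias.} The two requirements on $\lambda$ force $\|\xiv\|_\infty=O(\sqrt{\log d})$ with high probability. Since $\relu(b_i)\le|\xi_i|+2|g_i|+\delta$, there is then an $r$ with $\pr\{\max_i b_i\le r\sqrt{\log d}\}\ge1/2$ for all large $d$. Hence $\pr\{B>r\sqrt{\log d}\}\le1/d$ for all large $d$, so $\relu(B)$ is sub-Gaussian. The constant $\tilde C$ depends on $\delta$ and the law of $B$ in both proofs: here through $K$, and in \cite{MR18} through $\delta$, $\lambda$ and the moments called $\sigma$ and $\eta$.
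\end{enumerate}
The paper \cite{MR18} also assumes oblivious outliers and asks in a footnote about adversarial ones. Theorem~\ref{thm:recover} covers them, because the event \eqref{eq:event} does not depend on $\ev^*$.

\appendix

\section{Proof for Section~\ref{sec:learn}}
\label{app:learn}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Each row of $Y$ is either zero or a positive constant. The margin condition is therefore empty, and $M$ is feasible. The feasible set is compact, and \eqref{eq:ml} is maximized separately in each row.

Row $i$ of $Y$ is zero exactly when $b_i\le-1$, which has probability greater than $5/6$. For such a row, the factor $\pr(B\le-\max_jX_{i,j})$ is strictly decreasing in $\max_jX_{i,j}$. So this row of $\widehat M$ is $(-1,\dots,-1)$, and it contributes $4n$ to $\|M-\widehat M\|_F^2$. By Markov's inequality, the probability that more than $d/2$ rows of $Y$ are nonzero is at most $1/3$.
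\end{proof}

\section{Proof for Section~\ref{sec:recover}}
\label{app:recover}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Condition on $\wv$ and fix a unit vector $\uv\in\R^k$. Then $A\uv\sim N(0,I_d)$, so $\E\|A\uv\|_2\le\sqrt d$ and $\E\|A\uv\|_1=d\sqrt{2/\pi}$. The two norms have Lipschitz constants $1$ and $\sqrt d$, and $(\sqrt{2/\pi}-3/4)^2/2>1/1000$. By Theorem~\ref{thm:gauss}, with probability at least $1-2e^{-d/1000}$,
\begin{equation}
\label{eq:point1}
\|A\uv\|_2\le\tfrac32\sqrt d\qquad\text{and}\qquad\|A\uv\|_1\ge\tfrac34d .
\end{equation}

Write the $i$-th row of $A$ as $\av_i=g_i\cv^*+\av_i^\perp$. The vector $\av_i^\perp$ is centered and independent of $\xi_i$, and $\E[\xi_ig_i]=0$ by the choice of $\mu$. Thus the independent variables $\xi_i\langle\av_i,\uv\rangle$ are centered. By \eqref{eq:psi}, their $\psi_1$ norms are at most $2K$. Theorem~\ref{thm:bern} with $x=3k+t\le2d$ shows that, for a suitable $C_1$, with probability at least $1-2e^{-3k-t}$,
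\begin{equation}
\label{eq:point2}
|\langle A^T\xiv,\uv\rangle|\le\tfrac78C_1K\sqrt{d(k+t)} .
\end{equation}

Let $\Nc$ be a maximal $\frac18$-separated subset of the unit sphere of $\R^k$. Every unit vector is within $\frac18$ of $\Nc$, and comparing volumes gives $|\Nc|\le17^k\le e^{3k}\le e^{d/2000}$. Hence \eqref{eq:point1} and \eqref{eq:point2} hold for all $\uv\in\Nc$ with the probability stated in the lemma. On this event, approximating a maximizing unit vector by a point of $\Nc$ gives
\[
\|A\|\le\tfrac32\sqrt d+\tfrac18\|A\|,\qquad
\|A^T\xiv\|_2\le\tfrac78C_1K\sqrt{d(k+t)}+\tfrac18\|A^T\xiv\|_2 .
\]
These imply the first and third inequalities in \eqref{eq:event}. For the second, let $\hv$ be a unit vector and choose $\uv\in\Nc$ with $\|\hv-\uv\|_2\le\frac18$. Then
\[
\|A\hv\|_1\ge\|A\uv\|_1-\sqrt d\,\|A\|\,\|\hv-\uv\|_2\ge\tfrac34d-\tfrac14d=\tfrac12d .\qedhere
\]
\end{proof}

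\end{document}
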